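# Optimal Category Pricing as Repeated Averaging: A Short Proof of the Fox–Postrel–Semple Theorem

Claude

*Autonomous unpublished manuscript*

Fox, Postrel, and Semple (2009) study a retailer whose prices determine both current profit per visit and the growth of store traffic. They assume that profit per visit has a finite positive maximum and that the discounted traffic growth factor lies in $[0,1)$ at every price. Their main theorem states that the optimal finite-horizon profits are bounded exactly when the best profit from constant prices is finite. In that case the former converge monotonically to the latter, and the infinite-horizon and constant-price problems have the same optimal prices.

We prove the whole theorem in a few lines from one observation: the retailer's objective is a weighted average of the continuation value and the value of keeping today's prices forever. The proof uses no auxiliary lemma, fixed-point theorem, or limit of a maximization problem. It allows any nonempty set of prices and does not presume that optimal prices exist.

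*Key words:* dynamic programming; pricing; store traffic; value iteration; fractional programming

## 1. Introduction

> An optimal policy has the property that whatever the initial state and initial decision are, the remaining decisions must constitute an optimal policy with regard to the state resulting from the first decision. (Bellman 1957, p. 83)

A store that raises its prices this week may have fewer visitors next week. Fox, Postrel, and Semple (2009; hereafter FPS) model this trade-off with a dynamic program in which prices multiply traffic by a growth factor. Their Proposition 1 reduces the infinite-horizon program to the maximization of a single ratio, the value of charging the same prices forever. Their results on long-run prices and category roles rest on this reduction.

This paper makes two contributions. First, it gives a simpler proof of that proposition, with no assumptions beyond those of FPS. Adding a period to the horizon averages the old optimal profit with a constant-price value. Averaging cannot overshoot the best constant-price value, and repeated averaging cannot stall below it. This gives monotonicity, the limit, and both directions of the boundedness criterion together. The case of equality gives the optimal prices.

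Second, the proof removes the need to select maximizers. The original argument selects them in three different problems, although the stated assumptions do not guarantee that an infinite-horizon maximizer exists.

We discuss earlier proofs and related ideas in §2. Section 3 presents the model and results and compares the two arguments, and §4 concludes. Appendix 1 contains the proofs and Appendix 2 contains two examples.

## 2. Literature Review

The closest work is Appendix 1 of FPS, which contains the only earlier proof of the proposition in this form that we know of. It proves a monotonicity lemma and then treats the two directions separately, each by way of the infinite-horizon Bellman equation.

The link between that equation and a ratio is older. Jagannathan (1966) and Dinkelbach (1967) showed that maximizing $N/D$, with $D>0$, amounts to finding the number $q$ for which the maximum of $N-qD$ is zero, and that the two problems have the same maximizers. The last step of our proof is their observation. The same link appears in the restart characterization of the Gittins index (Katehakis and Veinott 1987), which Sonin (2011) generalized to an equality among abstract optimization problems. To obtain the FPS theorem from such a link, one must still show that the finite-horizon profits converge to the correct solution of the Bellman equation. There can be infinitely many solutions (Example 1).

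The usual route to convergence is the contraction principle (Blackwell 1965, Denardo 1967). Combined with the ratio argument, it gives a short proof when the discounted growth factor is bounded away from one. This holds, for instance, if traffic growth decreases in prices and there is a lowest feasible price vector. FPS state only a pointwise bound, however, under which convergence need not be geometric and the value can be infinite (Examples 1 and 2). The long-run discount condition of Peng, Stachurski, and Yeh (2026) reduces to the uniform bound for the scalar recursion studied here. General theories that dispense with contraction use compactness or order conditions together with the existence of one-step optimizers (Bertsekas 2016; Peng, Stachurski, and Yang 2026), and they require considerably more apparatus.

The averaging idea also has a precedent. In Koopmans's (1960) theory of stationary utility, placing one period in front of a consumption program moves its utility toward that of repeating the period forever. Our contribution is to notice that this property survives maximization over prices and then yields the entire FPS theorem. None of the works above is used as a step in our proofs.

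## 3. Model

Let $P$ be any nonempty set of category price vectors. At prices $\mathbf p\in P$, the retailer earns $\pi(\mathbf p)\in\mathbb R$ per visit. The discount factor is $\gamma\in(0,1)$. We number the assumptions as FPS do.

**Assumption 1.** *The function $\pi$ attains a finite positive maximum, at a myopic price vector $\mathbf p^{\mathrm{myp}}$.*

**Assumption 2.** *If current traffic is $T$ and prices are $\mathbf p$, next period's traffic is $\phi(\mathbf p)T$, where $\phi(\mathbf p)\ge0$.*

**Assumption 3.** *$\gamma\phi(\mathbf p)<1$ for every $\mathbf p\in P$.*

FPS also require $\phi$ to decrease in each price. We do not need this.

### 3.1. Dynamic Model

Profits are proportional to traffic, so we measure them per first-period visit. The optimal discounted profit $K_n$ over $n$ periods satisfies

$$
K_0=0,\qquad K_{n+1}=F(K_n),\qquad\text{where}\quad F(K)=\sup_{\mathbf p\in P}\{\pi(\mathbf p)+\gamma\phi(\mathbf p)K\}. \tag{1}
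$$

Every $K_n$ is finite because $F(K)\le\pi(\mathbf p^{\mathrm{myp}})+|K|$. We write suprema where FPS write maxima, which changes nothing when the maxima exist.

**Definition.** Suppose $K_n$ has a finite limit $K^*$. As in FPS, the *optimal infinite-horizon prices* are the maximizers of $\pi(\mathbf p)+\gamma\phi(\mathbf p)K^*$.

### 3.2. Reduction to Constant Prices

Charging $\mathbf p$ forever earns the sum $V(\mathbf p)$ of a geometric series. The constant-price problem is

$$
V^*=\sup_{\mathbf p\in P}V(\mathbf p),\qquad\text{where}\quad V(\mathbf p)=\frac{\pi(\mathbf p)}{1-\gamma\phi(\mathbf p)}. \tag{2}
$$

Assumptions 1 and 3 give $0<V^*\le\infty$. The following is the main theorem of FPS.

**Proposition 1 (Convergence of $K_n$).** *Under Assumptions 1–3, $K_n$ is nondecreasing and tends to $V^*$, whether finite or infinite. In particular, the sequence is bounded if and only if $V^*<\infty$. In that case, the optimal infinite-horizon prices are exactly the maximizers in Equation (2).*

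The proof is in Appendix 1. For intuition, think of $\gamma\phi(\mathbf p)$ as the share of traffic that survives one period after discounting. The surviving share is worth $K$ per visit. The current profit $\pi(\mathbf p)$ pays the retailer for the remaining share at the rate $V(\mathbf p)$ per visit. The objective in Equation (1) is therefore an average of $K$ and $V(\mathbf p)$.

### 3.3. Comparison with the Original Proof

| Task | FPS | This paper |
|---|---|---|
| $K_n$ is monotone | A lemma, proved by induction | $F(K)$ lies between $K$ and $V^*$ |
| $K_n\le V^*$ | A second induction | The same fact, in the same induction |
| $F(V^*)=V^*$ | Their Equation (4), left to the reader | The same fact, at $K=V^*$ |
| The limit is $V^*$ | Pass to the limit in the maximization, select a maximizer, and rearrange | A gap would force increments bounded away from zero |
| Boundedness criterion | Two arguments, the second invoking the first | Contained in $K_n\to V^*$ |

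### 3.4. Two Complements

The next results are not needed for Proposition 1. FPS interpret the limit of $K_n$ as the infinite-horizon profit. One could instead optimize directly over infinite sequences of prices, and the answer is the same.

**Proposition 2 (Price Paths).** *Under Assumptions 1–3 with $V^*<\infty$, every infinite price path has a well-defined discounted profit in $[-\infty,V^*]$, and the supremum of these profits is $V^*$. A price vector begins some optimal path if and only if it is a maximizer in Equation (2).*

Lemma 1 of FPS asserts that $K_n$ increases strictly, and its proof tacitly uses $\phi>0$. Positivity at the myopic prices is enough.

**Proposition 3 (Strict Monotonicity).** *Under Assumptions 1–3, either $K_n=V^*$ for all $n\ge1$ or $K_{n+1}>K_n$ for all $n\ge0$. The second case holds whenever $\phi(\mathbf p^{\mathrm{myp}})>0$.*

Both proofs are in Appendix 1.

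## 4. Conclusion, Limitations, and Future Research

Under Assumptions 1–3, the FPS recursion is a process of repeated averaging. This explains why its limit is the best constant-price value and why the dynamic and constant-price problems select the same prices when that value is finite.

The proof shows that the two sets of optimal prices coincide. It does not show that they are nonempty, and Example 1 shows that this requires a further assumption. Compactness of $P$ with continuity of $\pi$ and $\phi$ suffices, because $V$ then attains its maximum.

The argument also depends on the continuation value being a single number. With several customer segments growing at different rates, it no longer applies directly. Identifying segmented models that retain an averaging structure is a natural next question.

## Appendix 1. Proofs of Propositions

**Proof of Proposition 1.** Put $w(\mathbf p)=1-\gamma\phi(\mathbf p)$, so that $0<w\le1$ and $\pi=wV$. For every real $K$,

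$$
\pi(\mathbf p)+\gamma\phi(\mathbf p)K=K+w(\mathbf p)\,[V(\mathbf p)-K]. \tag{3}
$$

This number lies between $\min\{K,V(\mathbf p)\}$ and $\max\{K,V(\mathbf p)\}$. Taking suprema over $\mathbf p$ gives

$$
\min\{K,V^*\}\le F(K)\le\max\{K,V^*\}. \tag{4}
$$

*Values.* Because $K_0=0<V^*$, repeated use of (4) gives $K_0\le K_1\le\cdots\le V^*$. Thus $K_n$ has a limit $K^*\le V^*$, possibly infinite. If $K^*<V^*$, choose $\mathbf p$ with $V(\mathbf p)>K^*$. By (3), every increment $K_{n+1}-K_n$ is at least the positive constant $w(\mathbf p)[V(\mathbf p)-K^*]$. This forces $K^*=\infty$, a contradiction. Hence $K^*=V^*$.

*Prices.* If $V^*$ is finite, (4) gives $F(V^*)=V^*$. By (3) with $K=V^*$, and because $w>0$, a vector $\mathbf p$ attains this value if and only if $V(\mathbf p)=V^*$. $\square$

**Proof of Proposition 2.** Let $\mathbf q_0,\mathbf q_1,\ldots$ be a price path, with time running forward. Its discounted traffic is given by $D_0=1$ and $D_{t+1}=\gamma\phi(\mathbf q_t)D_t$. This sequence is nonnegative and nonincreasing. Because $D_t\pi(\mathbf q_t)=(D_t-D_{t+1})V(\mathbf q_t)$, telescoping gives

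$$
\sum_{t=0}^{N-1}D_t\pi(\mathbf q_t)=V^*-D_NV^*-\sum_{t=0}^{N-1}(D_t-D_{t+1})\,[V^*-V(\mathbf q_t)].
$$

The term $D_NV^*$ converges to a finite nonnegative limit, and the last sum has nonnegative terms. The left side therefore has a limit in $[-\infty,V^*]$. The constant path at $\mathbf p$ earns $V(\mathbf p)$, so the supremum over paths is $V^*$, and every maximizer of $V$ begins an optimal path.

Conversely, if a path earns $V^*$, the $t=0$ term of the last sum vanishes. Since $D_0-D_1=w(\mathbf q_0)>0$, we get $V(\mathbf q_0)=V^*$. $\square$

**Proof of Proposition 3.** If $K_1=V^*$, Proposition 1 gives the first case. Suppose that $K_1<V^*$. This holds whenever $\phi(\mathbf p^{\mathrm{myp}})>0$, because then $V(\mathbf p^{\mathrm{myp}})>\pi(\mathbf p^{\mathrm{myp}})=K_1$.

We claim that $K_n<V^*$ for every $n$. This is clear if $V^*=\infty$. Otherwise, assume inductively that $\lambda=K_n/V^*\in[0,1)$. For every $\mathbf p$,

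$$
\pi(\mathbf p)+\gamma\phi(\mathbf p)K_n=(1-\lambda)\pi(\mathbf p)+\lambda[\pi(\mathbf p)+\gamma\phi(\mathbf p)V^*]\le(1-\lambda)K_1+\lambda V^*.
$$

The right side is a constant below $V^*$, so $K_{n+1}<V^*$, which proves the claim. For each $n$ we can now choose $\mathbf p$ with $V(\mathbf p)>K_n$, and (3) gives $K_{n+1}>K_n$. $\square$

## Appendix 2. Numerical Examples

Both examples have one category, $P=(0,\infty)$, and $\gamma\phi(p)=1/(1+p)$. They satisfy Assumptions 1–3 and also the FPS condition $\phi'<0$.

**Example 1 (Slow Convergence Without an Optimal Price).** Let $\pi(p)=p/(1+p)^2$, whose maximum is $1/4$ at $p=1$. Then $V(p)=1/(1+p)$, so $V^*=1$ is not attained. Substituting $u=1/(1+p)$ gives

$$
F(K)=\sup_{0<u<1}u(1+K-u)=\begin{cases}(1+K)^2/4,&0\le K<1,\\ K,&K\ge1.\end{cases}
$$

Every $K\ge1$ thus solves the Bellman equation $F(K)=K$.

The error $e_n=1-K_n\in(0,1]$ satisfies $e_{n+1}=e_n-e_n^2/4$. Hence $1/e_{n+1}-1/e_n=1/(4-e_n)\in[1/4,1/3]$. Summing from $e_0=1$ gives

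$$
\frac{3}{n+3}\le V^*-K_n\le\frac{4}{n+4}.
$$

No theorem that concludes geometric convergence can cover this case.

**Example 2 (Infinite Value).** Let $\pi(p)=\sqrt p/(1+p)$, whose maximum is $1/2$ at $p=1$. Then $V(p)=1/\sqrt p$, so $V^*=\infty$, and $K_n\to\infty$ by Proposition 1. Both alternatives in the boundedness criterion therefore occur under the stated assumptions.
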